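# Stabilizing synchrony by every small inhomogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small mismatch of firing rates can lock two canonical type-I neurons near synchrony, provided that it has the right sign. We show that in larger networks its direction need not matter. For every $N\ge 62$ we construct an open set of purely excitatory networks of $N$ such neurons in which synchrony of identical neurons is unstable, while every sufficiently small nonzero mismatch creates a locally exponentially stable locked state near synchrony. Its phase lags and its decay rate are of the order of the square root of the mismatch. Any given network acquires this property when 62 suitably connected neurons are added to it. No network of two, three or four neurons locks under every mismatch with these square-root bounds.

---

Differences between coupled oscillators usually work against their synchronization, but there are well-documented exceptions. Disorder can enhance synchronization in oscillator arrays [1], and mistuning the blades of a turbine can suppress flutter [2]. Neurons with a type-I phase response curve (PRC) are a natural place to look for such effects, because excitation synchronizes them poorly [3,4]. Bolhasani and Valizadeh [5] studied two of these neurons, coupled by pulses of unequal strength. When the neurons are identical, synchrony is a degenerate fixed point and weak noise produces phase slips. A small mismatch of the firing rates unfolds this point in a saddle-node bifurcation and gives a stable locked state. For the canonical PRC, however, a mismatch of the opposite sign destroys locking altogether.

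Later work has examined how carefully the inhomogeneity must be chosen. Designed differences can stabilize synchrony in symmetric networks [6,7], and detuning within a suitable window can lock populations of phase oscillators [8]. Random differences can also succeed. In simulations and experiments on delay-coupled [9] and chaotic [10] oscillators, the synchronized region surrounds the homogeneous point, but the disorder must exceed a threshold to reach it. Closest to our question, Montanari, Zanin and Motter [11] showed that arbitrarily small parameter changes can improve the stability exponent of the best homogeneous network of second-order units. In their simulations, random changes did so in about a quarter of the trials on small-world networks and in nearly all trials on directed circulant networks.

Here we prove that the mechanism of Ref. [5] can be extended to all directions of mismatch at once, with no threshold. We construct excitatory networks in which, among all nearby assignments of firing rates, the homogeneous ones are the only ones without a stable locked state near synchrony. The property survives small changes of all the synaptic weights. To our knowledge no network with this property was known. We also bound from below the size of such networks, show that they must be multistable, and carry the result over to noisy and to spiking neurons. Complete proofs are in the Supplementary Material.

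The model is the averaged phase equation of Ref. [5], written for $N$ neurons:
$$\dot\theta_i=\omega_i+\sum_{j\ne i} g_{ij}Z(\theta_i-\theta_j).\tag{1}$$
The PRC $Z$ is smooth and periodic, with $Z(0)=Z'(0)=0$ and $Z''(0)>0$, as for the canonical curve $1-\cos\phi$. Absorbing a positive factor into the weights, we take $Z(\phi)=\phi^2+O(\phi^3)$. A synapse is excitatory if $g_{ij}>0$.

Fix a reference neuron $a$, and put $\phi_i=\theta_i-\theta_a$ and $\Delta\omega_i=\omega_i-\omega_a$ for $i\neq a$. Then
$$\dot\phi=\Delta\omega+\Gamma(\phi),\qquad \Gamma(\phi)=Q(\phi)+O(|\phi|^3),\tag{2}$$
where, with $x_a=0$,
$$Q_i(x)=f_i(x)-f_a(x),\qquad f_i(x)=\sum_j g_{ij}(x_i-x_j)^2.\tag{3}$$
Locked states are the fixed points of Eq. (2), and synchrony is $\phi=0$. We write $\varepsilon=|\Delta\omega|$.

We say that a network **locks universally** if there are $c,C,\varepsilon_0>0$ such that every mismatch with $0<\varepsilon<\varepsilon_0$ has a locked state $\phi^*$ with
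$$|\phi^*|\le C\sqrt\varepsilon,\qquad \max\operatorname{Re}\operatorname{spec}\Gamma'(\phi^*)\le-c\sqrt\varepsilon.\tag{4}$$
These orders are the best possible. Any locked state obeys $\varepsilon=|\Gamma(\phi^*)|=O(|\phi^*|^2)$, so the lags cannot be of smaller order. Since $\Gamma'(\phi^*)=O(|\phi^*|)$, the decay at such lags cannot be of faster order.

**Theorem 1.** *Take any network of $n\ge0$ neurons with arbitrary real weights, and add 62 neurons. There is a nonempty open set of positive weights for the synapses to and from the added neurons for which:*

*(a) the enlarged network locks universally;*

*(b) when $\Delta\omega=0$, synchrony is Lyapunov unstable and is the only locked state in some neighborhood of itself.*

*Both properties persist under small changes of all weights. In particular, they hold on a nonempty open set of purely excitatory networks of every size $N\ge62$.*

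The construction starts from a pair $a,b$ like that of Ref. [5], with nearly equal weights and phase difference $u$. Mutual excitation raises the rate of the pair by about $u^2$. If $u^2$ is large compared with the mismatch, the pair can entrain all the other neurons, which we call followers. The followers must therefore push the pair apart whenever there is any mismatch.

They do so through a comparator neuron, which sums the squared differences between its own phase and those of a set of sensor neurons. One locked configuration of the followers leaves some directions of mismatch undetected. We provide three configurations, and prove that every direction is detected in at least one. A fourth configuration, with $u<0$, takes over when the mismatch within the pair is too strong in the opposite direction.

The next result shows that a certain size and some multistability are unavoidable.

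**Theorem 2.** *No network of two, three or four neurons locks universally, whatever the signs of its weights. If a network of two or more neurons locks universally, there is an open set of directions along which all sufficiently small mismatches have at least two exponentially stable locked states near synchrony.*

To study phase slips, add independent white noises $\sqrt{2D}\,\xi_i(t)$ to Eq. (1). Let $\tau$ be the first time at which $|\phi|$ reaches a small fixed value $\rho$.

**Corollary 3.** *For each network constructed in Theorem 1 there are $p,c,C>0$ with the following properties. Identical neurons started in synchrony satisfy, for all small $D$,*
$$\Pr(\tau\le 2D^{-1/3})\ge p.\tag{5}$$
*For every sufficiently small nonzero mismatch, neurons started in the locked state of Theorem 1 satisfy, for all $t,D>0$,*
$$\Pr(\tau\le t)\le(1+C\sqrt\varepsilon\,t)\,e^{-c\varepsilon^{3/2}/D}.\tag{6}$$

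The effect does not depend on averaging or on weak coupling. Consider quadratic integrate-and-fire (QIF) neurons,
$$\dot V_i=V_i^2+I_i+\sum_{j\ne i}g_{ij}\sum_k\delta(t-t_j^k).\tag{7}$$
Neuron $j$ fires at the times $t_j^k$ when $V_j=+\infty$, and restarts from $-\infty$. A pulse received at that instant has no effect.

**Corollary 4.** *Take the weights of a network constructed in Theorem 1, and fix $I>0$. If all $I_i=I$, synchronous firing in Eq. (7) is unstable. If the $I_i$ are close enough to $I$ and not all equal, there is a periodic pattern whose relative spike times are locally exponentially stable. In it each neuron fires once per period, within a window of length $O(\max_{i,j}|I_i-I_j|^{1/2})$.*

In summary, there are robust excitatory networks of type-I neurons in which every small inhomogeneity stabilizes near-synchronous firing. The stability is local, and we make no claim about distant initial phases. The networks are designed, their weights differ widely in size, and the admissible range $\varepsilon_0$ depends on the network. The smallest network that locks universally has between 5 and 62 neurons, and its exact size remains open.

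---

# Supplementary Material for "Stabilizing synchrony by every small inhomogeneity"

## I. Nearly synchronous oscillators

A matrix is *stable* if all its eigenvalues have negative real part. For a homogeneous quadratic map $Q$ of $\mathbb R^{N-1}$, consider the following condition.

**(S)** For every $w\neq0$ there is an $x$ with $w+Q(x)=0$ and $Q'(x)$ stable.

By homogeneity it is enough to check unit vectors $w$.

**Lemma 1.** *Condition (S) is open among quadratic maps. A network locks universally if and only if its map $Q$ satisfies (S).*

*Proof.* Assume (S). The points where $Q'$ is stable form an open set on which $Q$ is a local diffeomorphism. Hence some compact set of such points has an image under $-Q$ that covers the unit sphere.

Solving the Lyapunov equation for $Q'$ on this compact set gives constants $c_0,\rho_0>0$ with the following property. For each unit $w$ there are a zero $x^*$ of $w+Q$, bounded uniformly in $w$, and an inner product, uniformly equivalent to the standard one, such that
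$$\langle v,Q'(x)v\rangle\le-2c_0\|v\|^2\quad\text{for all $v$, whenever }\|x-x^*\|\le\rho_0.\tag{S1}$$

Let $F$ be a field sufficiently $C^1$-close to $w+Q$ on this ball. Then $F'$ satisfies (S1) with $c_0$ in place of $2c_0$, and $F$ points inward on the sphere of radius $\rho_0/2$. So $F$ has a zero $\bar x$ inside that sphere, where its eigenvalues have real part at most $-c_0$. The closeness required is uniform in $w$.

Taking $F=w+\tilde Q$, with $\tilde Q$ a nearby quadratic map, proves openness. Next put $\Delta\omega=\varepsilon w$ and $\phi=\sqrt\varepsilon\,x$, and use the time $\sqrt\varepsilon\,t$. Equation (2) becomes
$$\dot x=F(x)=w+\varepsilon^{-1}\Gamma(\sqrt\varepsilon\,x).\tag{S2}$$
This field tends to $w+Q$ in $C^1$ on bounded sets, which proves (4).

Conversely, assume (4) and fix a unit $w$. Any limit point $x$ of $\phi^*/\sqrt\varepsilon$ as $\varepsilon\to0$ solves $w+Q(x)=0$, and the eigenvalues of $Q'(x)$ have real part at most $-c$. ∎

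## II. The follower network

We specify weights by writing down the forms $f_i$ of Eq. (3). Recall that $x_a=0$, so a term in $x_l^2$ in $f_l$ is a synapse from $a$. Put $u=x_b$. All neurons other than $a$ and $b$ are *followers*.

We construct four *states* $\sigma=0,1,2,3$, with $u=-1$ in state 0 and $u=1$ in the others. In each state,
$$f_l(x)=1\text{ for every follower }l,\qquad A=(\partial f_l/\partial x_j)_{l,j\text{ followers}}\ \text{ is stable}.\tag{S3}$$
The followers are introduced in groups. Each group receives input only from itself, earlier groups, $a$ and $b$. Thus $A$ is block triangular, and it is enough to check its diagonal blocks.

*Switches.* A neuron $r$ has $f_r=x_r^2/4$ and sits at $x_r=-2$, where its diagonal entry is $-1$. For $i=1,2,3$, switch $i$ is a pair $p_i,q_i$ with
$$f_{p_i}=\tfrac19x_{p_i}^2+\tfrac89(x_{p_i}-x_{q_i})^2,\qquad f_{q_i}=(x_{q_i}-x_r)^2+(x_{q_i}-x_{p_i})^2.$$
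Both forms equal 1 at the *off* position $(x_{p_i},x_{q_i})=(-3,-3)$ and at the *on* position $(-1,-2)$. The corresponding blocks are
$$\begin{pmatrix}-2/3&0\\0&-2\end{pmatrix},\qquad\begin{pmatrix}14/9&-16/9\\2&-2\end{pmatrix}.$$
The second has trace $-4/9$ and determinant $4/9$, so both are stable.

In state $\sigma\ge1$ only switch $\sigma$ is on. In state 0 all three are on. Let $\mathcal B$ be the set of the nine neurons $a,b,r,p_i,q_i$.

*Mixers.* A neuron $m$ has
$$f_m=(x_m-x_{p_1})^2+\delta_1(x_m-x_{p_2})^2.$$
For small $\delta_1>0$, the equation $f_m=1$ has a root with negative diagonal entry,
$$x_m=x_{p_1}-1+\tfrac{\delta_1}2(x_{p_1}-1-x_{p_2})^2+O(\delta_1^2).$$
To first order, its values in states $1,2,3$ are $-2+\delta_1/2$, $-4+9\delta_1/2$ and $-4+\delta_1/2$. Fix $\delta_1$ so small that the three values are distinct.

For each $l\in\mathcal B$ add a neuron $m_l$ with
$$f_{m_l}=(x_{m_l}-x_m)^2+\delta_2(x_{m_l}-x_l)^2,$$
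placed at the root near $x_m-1$. For small $\delta_2>0$ its diagonal entry is negative, and it too takes three distinct values in states $1,2,3$. The ten neurons $m,m_l$ are the *mixers*.

*Copies.* For each mixer $l$ and for each $l=p_i$, add a neuron $l'$ with $f_{l'}=(x_{l'}-x_l)^2/400$. It sits at $x_{l'}=x_l-20$, with diagonal entry $-1/10$. Let $\mathcal L$ be the set of the $9+10+13=32$ neurons introduced so far.

*Sensors.* For $l\in\mathcal L$, regard $y_l=x_l+10$ as a function of the state. It never vanishes. Let $\chi_0$ be the indicator of state 0, and for $i\ge1$ let $\chi_i$ indicate the states in which switch $i$ is on. Then
$$y_b^2=121-40\chi_0,\qquad y_{p_i}^2=49+32\chi_i,\qquad y_{p_i'}^2=169-48\chi_i,\tag{S4}$$
$$\chi_1+\chi_2+\chi_3=1+2\chi_0.\tag{S5}$$
Modulo constants, $\chi_1,\chi_2,\chi_3$ are a basis of the functions of the state. By (S4), every such function is therefore a nonnegative combination of the $y_l^2$, modulo constants.

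It follows that
$$\mathcal Y=\Big\{\gamma\in\mathbb R^{\mathcal L}:\ \sum_l\gamma_ly_l^2\text{ is the same in all four states}\Big\}$$
has dimension $32-3=29$. It contains a strictly positive vector: represent $-\sum_ly_l^2$ by nonnegative coefficients, and add 1 to each. Hence $\mathcal Y$ has a basis $\gamma^1,\dots,\gamma^{29}$ of positive vectors, which we may scale to be as small as we like.

Add 29 neurons $k$ with
$$f_k=\alpha_kx_k^2+\sum_{l\in\mathcal L}\gamma^k_l(x_k-x_l)^2,\qquad 100\alpha_k=1-\sum_l\gamma_l^ky_l^2>0.$$
In every state $f_k=1$ at $x_k=-10$. The diagonal entry $-20\alpha_k-2\sum_l\gamma_l^ky_l$ is close to $-1/5$.

The $n$ given neurons keep their mutual weights and receive a synapse of weight $1/100$ from $a$. Place them all at $-10$. Their mutual terms and the gradients of these terms vanish there, so their forms equal 1 and their block is $-\frac15$ times the identity. These $29+n$ neurons are the *sensors*.

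*Comparator.* The last neuron $d$ has
$$f_d=\frac{x_d^2}{100}+P(x),\qquad P(x)=\sum_{\text{sensors }k}(x_d-x_k)^2.$$
It sits at $-10$, with diagonal entry $-1/5$. We have added $32+29+1=62$ neurons, and (S3) holds.

## III. Detection of the mismatch

Give the followers a mismatch $\nu$. By (S3) and the implicit function theorem, each state continues to an analytic solution $X^\sigma(\nu)$ of $\nu_l+f_l=1$ for small $\nu$, with $u=\pm1$ fixed and $A$ stable. Its first-order displacement $v=v^\sigma$ is linear in $\nu$. It satisfies $v_a=v_b=0$ and, for each follower $l$,
$$\nu_l+2\sum_jg_{lj}(x_l-x_j)(v_l-v_j)=0.\tag{S6}$$
In each state all sensors sit at the position of $d$. Therefore
$$P(X^\sigma(\nu))=E_\sigma(\nu)+O(|\nu|^3),\qquad E_\sigma(\nu)=\sum_{\text{sensors }k}(v_d^\sigma-v_k^\sigma)^2.\tag{S7}$$

**Lemma 2.** *The quadratic form $E_1+E_2+E_3$ is positive definite.*

*Proof.* Suppose that it vanishes at $\nu$, so that $v_k=v_d$ for all sensors in states $1,2,3$. We call a quantity *constant* if it is the same in these three states.

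*Step 1: the sensors.* For $l=d$, Eq. (S6) reads $\nu_d=v_d/5$, so $v_d$ is constant. For one of the 29 added sensors it reads
$$\nu_k-20\alpha_kv_d+2\sum_{l\in\mathcal L}\gamma_l^ky_l(v_l-v_d)=0.$$
Thus $\sum_l\gamma_ly_l(v_l-v_d)$ is constant for every $\gamma\in\mathcal Y$.

Write $[\,\cdot\,]$ for the class of a function modulo constant functions. The map $\gamma\mapsto[\sum_l\gamma_ly_l^2]$ is onto and has kernel $\mathcal Y$. So there is a linear map $\mathsf T$, from classes of functions on the four states to classes of functions on states $1,2,3$, with
$$\mathsf T[y_l^2]=[y_l(v_l-v_d)]\qquad(l\in\mathcal L).$$

Taking $l=b$ in this identity and using (S4) gives $\mathsf T[\chi_0]=0$. Now take $l=p_i$. The equations for $r,p_i,q_i$ are the same in the two states where switch $i$ is off, so $y_{p_i}(v_{p_i}-v_d)$ has the same value in both. Hence $\mathsf T[\chi_i]=t_i[\chi_i]$ for some number $t_i$, where the right side is restricted to states $1,2,3$.

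By (S5), $\sum_it_i\chi_i$ is constant, so $t_1=t_2=t_3=:t$. Thus $\mathsf T$ is $t$ times the restriction map. Put $\zeta_l=v_l-v_d-ty_l$. We have shown that
$$y_l\zeta_l\text{ is constant for every }l\in\mathcal L.\tag{S8}$$
Followers in $\mathcal L$ receive input only from $\mathcal L$. For them, Eq. (S6) and $f_l=1$ show that
$$\sum_jg_{lj}(x_l-x_j)(\zeta_l-\zeta_j)=-\frac{\nu_l}2-t\quad\text{is constant.}\tag{S9}$$

*Step 2: the mixers.* Let $l$ be a mixer. By (S9) for its copy, $\zeta_{l'}-\zeta_l$ is a constant $K_0$. By (S8), $\zeta_l=K_1/y_l$ and $\zeta_{l'}=K_2/(y_l-20)$ for constants $K_1,K_2$. So the polynomial
$$K_2y-K_1(y-20)-K_0y(y-20)$$
vanishes at the three distinct values of $y_l$, and hence identically. Setting $y=0$ gives $K_1=0$. Therefore $\zeta_l=0$.

*Step 3: the set $\mathcal B$.* Let $l\in\mathcal B$. By Step 2 and (S9) for $m_l$, the quantity $(x_{m_l}-x_l)\zeta_l$ is constant. In at least two of the three states $x_l$ has the same value, and by (S8) so does $\zeta_l$. Since $x_{m_l}$ differs between these two states, $\zeta_l$ vanishes in them. By (S8) it vanishes in all three.

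*Step 4: the remaining neurons.* For each copy $l'$ we now have $\zeta_l=0$, so $\zeta_{l'}$ is constant by (S9). As $y_{l'}$ is not constant, (S8) forces $\zeta_{l'}=0$. Hence $\zeta$ vanishes on all of $\mathcal L$.

The equations $\zeta_a=\zeta_b=0$ read $v_d+10t=v_d+11t=0$, so $t=v_d=0$. Thus $v$ vanishes on $\mathcal L$, on the sensors and on $d$. Equation (S6) gives $\nu=0$. ∎

## IV. Feedback to the pair

We now prove Theorem 1. For small $\eta,\beta>0$, to be chosen in this order, put
$$W=\sum_{i=1}^3x_{p_i}^2-11u^2,\qquad R=u^2-\frac{x_d^2}{100}-\eta W,$$
$$f_b=u^2,\qquad f_a=u^2-\beta R=(1-\beta-11\beta\eta)u^2+\frac{\beta}{100}x_d^2+\beta\eta\sum_ix_{p_i}^2.$$
All these weights are positive. Note that $W=8$ in states $1,2,3$ and $W=-8$ in state 0.

The equation $w+Q(x)=0$ consists of $w_b+\beta R=0$ together with $w_l-w_b+f_l=u^2$ for the followers. Make the invertible linear change of parameters
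$$\nu_l=w_l-w_b,\qquad\lambda=-w_b/\beta-\nu_d.$$
The equation for $d$ gives $R=\nu_d+P-\eta W$. So the system is equivalent to
$$u^2-f_l(x)=\nu_l\ \text{ for all followers},\qquad h(x):=P-\eta W=\lambda,\tag{S10}$$
which does not contain $\beta$.

Call a point $x$ *good* if $A(x)$ is stable and $dh/du<0$ at $x$. Here the derivative is taken along the curve through $x$ on which all the $u^2-f_l$ are fixed. Good points form an open set, invariant under positive scaling.

**Lemma 3.** *For sufficiently small $\eta>0$, Eq. (S10) has a good solution for every $(\nu,\lambda)\neq0$.*

*Proof.* Put $s=u^2$. When $\nu/s$ is small, the follower equations have the four solutions $x=\sqrt s\,X^\sigma(\nu/s)$, and $A$ is stable on each. Let $h_\sigma(s)$ be the value of $h$ on branch $\sigma$. Since $dh/du=2uh_\sigma'(s)$, a point of the branch is good if $\sigma\ge1$ and $h'_\sigma<0$, or if $\sigma=0$ and $h_0'>0$.

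If $\nu=0$, then $h_1=-8\eta s$ and $h_0=8\eta s$. These cover every $\lambda\ne0$.

Otherwise we may assume $|\nu|=1$ by homogeneity. By Lemma 2 there is a $\mu>0$, independent of $\nu$, such that $E_\sigma(\nu)\ge2\mu$ for some $\sigma\in\{1,2,3\}$. Fix this $\sigma$.

On any branch $j$, Eq. (S7) and analyticity give
$$P=\frac{E_j(\nu)}s+O(s^{-2}),\qquad \frac{dP}{ds}=-\frac{E_j(\nu)}{s^2}+O(s^{-3}),$$
$$W=\pm8s+O(1),\qquad\frac{dW}{ds}=\pm8+O(s^{-2}),$$
uniformly in $\nu$, with the minus sign for $j=0$. Hence there are $s_0$ and $M$, independent of $\nu$ and $\eta$, such that for $s\ge s_0$,
$$h_\sigma\ge\frac\mu s-9\eta s,\qquad h_\sigma'\le-7\eta,$$
$$h_0\le\frac Ms+9\eta s,\qquad h_0'\ge7\eta-\frac M{s^2}.$$

Put $s_1=\sqrt{M/\eta}$, and choose $\eta$ so small that
$$s_1\ge s_0,\qquad 10\sqrt{M\eta}<\frac{\mu}{s_0}-9\eta s_0.$$
Branch $\sigma$ is good for $s\ge s_0$ and takes every value in $(-\infty,h_\sigma(s_0)]$. For $s\ge s_1$ we have $h_0'\ge6\eta$, so branch 0 is good there and takes every value in $[h_0(s_1),\infty)$. Finally,
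$$h_0(s_1)\le10\sqrt{M\eta}<h_\sigma(s_0),$$
so the two intervals cover the real line. ∎

*Stability.* Fix such an $\eta$. The map $x\mapsto(\nu,\lambda)$ defined by (S10) is a local diffeomorphism at good points. By Lemma 3, the image of some compact set $\mathcal K$ of good points covers the unit sphere. This set does not depend on $\beta$.

We have $Q_l=f_l-u^2+\beta R$ for followers, and $Q_b=\beta R$. With $u$ as the last coordinate,
$$Q'=\begin{pmatrix}A&A_u\\0&0\end{pmatrix}+\beta\,\mathbf 1\,(\nabla R)^{\mathsf T},$$
where $A_u$ has entries $\partial_u(f_l-u^2)$ and $\mathbf 1$ is the vector of ones.

At $\beta=0$ the spectrum consists of that of $A$ and a simple zero. The left null vector is $(0,1)$. The right null vector is $(-A^{-1}A_u,1)$, the tangent to the curve of fixed $\nu$. Along that curve $R=\nu_d+h$, so the zero eigenvalue moves to
$$\beta\,\frac{dh}{du}+O(\beta^2),$$
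uniformly on $\mathcal K$. Thus $Q'$ is stable throughout $\mathcal K$ for all small $\beta>0$, and (S) follows by homogeneity. Lemma 1 gives part (a) for these weights and all nearby ones.

*Identical neurons.* Write $x=(x_d,x_\perp)$, and let $\mathcal C_\kappa$ be the convex cone $|x_\perp|\le\kappa x_d$. At $\beta=0$ no neuron receives input from $d$, so $Q_\perp(x)=O(|x_\perp|^2)$. Also $Q_d(1,0)>29$. For small $\kappa$ we therefore have $Q_d\ge2x_d^2$ and $|Q_\perp|\le\kappa x_d^2/2$ on $\mathcal C_{2\kappa}$.

By continuity, for small $\beta$, all nearby weights and small $\rho$,
$$\Gamma_d(\phi)\ge\phi_d^2\ \text{ and }\ \Gamma(\phi)\in\mathcal C_\kappa\qquad\text{when }\phi\in\mathcal C_{2\kappa},\ |\phi|\le\rho.\tag{S11}$$
With $\Delta\omega=0$, a solution starting in $\mathcal C_\kappa\setminus\{0\}$ stays in this cone and obeys $\dot\phi_d\ge\phi_d^2$ until it reaches $|\phi|=\rho$. So synchrony is unstable.

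It remains to exclude other locked states near synchrony. The resultant of the components of $Q$ vanishes exactly when $Q$ has a nonzero complex zero. It is a polynomial in the weights to and from the added neurons. To see that this polynomial is not identically zero, set $g_{ia}=\Lambda$ for all $i\neq a$ and the other free weights to zero. Then $Q_i/\Lambda\to x_i^2$ as $\Lambda\to\infty$, and the limit has nonzero resultant.

An arbitrarily small change of the free weights therefore makes them all positive and the resultant nonzero, while preserving (S) and (S11). Then $|\Gamma(\phi)|\ge c|\phi|^2$ near zero, which completes part (b). Each condition used is open in all the weights. This proves Theorem 1. ∎

## V. Small networks and multistability

We prove Theorem 2. By Lemma 1 we work with condition (S). For $N=2$, the function $Q(x)$ is a multiple of $x^2$ and cannot take both signs.

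Suppose that (S) holds with $N=3$ or $4$. By openness we may replace $Q$ by a nearby real quadratic map with no nonzero complex zero. It induces a self-map of $\mathbb{CP}^{N-2}$. By Bézout's theorem, each fibre has $2^{N-2}$ points counted with multiplicity. A point is simple exactly when $Q'$ is invertible there. For real $w\ne0$, the stable solutions for $w$ and $-w$ are not proportional. So the fibre over each real point contains two distinct simple points, both represented by stable solutions.

*Three neurons.* The trace of $Q'(x)$ is linear in $x\in\mathbb R^2$, so it vanishes on a line. No stable solution lies on this line. The line is therefore a third point in a fibre of size two, a contradiction.

*Four neurons.* The fibre over each real point has at most one non-simple point, and its multiplicity is two. Consider
$$\Phi=Q/|Q|:\ \mathbb{RP}^2\to S^2.$$
At a critical point the differential has rank one, since rank zero would give multiplicity at least four. In local coordinates $\Phi(z_1,z_2)=(z_1,H(z_1,z_2))$, where $H(0,z_2)$ vanishes to order exactly two. So every critical point is a fold, and distinct critical points have distinct images.

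Thom's parity theorem for cusps [12] excludes such a map. In this case the argument is short. The fold points form disjoint circles, which $\Phi$ embeds in $S^2$. Over each component $U$ of the complement of their images, $\Phi$ is a covering with some number $k_U\ge0$ of sheets. Across a fold $k_U$ changes by two, so all the $k_U$ have the same parity $k$. The image curves and their full preimages are finite disjoint unions of circles, with Euler characteristic zero. Hence
$$1=\chi(\mathbb{RP}^2)=\sum_Uk_U\chi(U)\equiv k\,\chi(S^2)\equiv0\pmod 2,$$
a contradiction.

*Multistability.* Now let (S) hold, so that $N\ge5$. Suppose that each unit $w$ has only one stable solution $x(w)$. By the implicit function theorem, $x(w)$ is continuous. The map $w\mapsto x(w)/|x(w)|$ is injective, because the direction of $x$ determines that of $Q(x)$. By invariance of domain it maps the sphere onto itself.

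Thus $Q'(x)$ is stable for every $x\ne0$. This is impossible, since $Q'(-x)=-Q'(x)$. So some $w$ has two stable solutions. Both persist in Eq. (S2) for nearby $w$ and small $\varepsilon$. ∎

## VI. Escape under weak noise

We prove Corollary 3. The noise adds $\sqrt{2D}\,dB$ to Eq. (2), where $B$ is a Brownian motion with a fixed nondegenerate covariance.

*Identical neurons.* Put $x=D^{-1/3}\phi$ and use the time $D^{1/3}t$. Then $dx=F_D(x)\,dt+\sqrt2\,dB$, where $F_D(x)=D^{-2/3}\Gamma(D^{1/3}x)$. This drift is bounded on bounded sets uniformly in $D$, and it obeys the bounds (S11) until escape.

Choose $M_1>4$ so large that, whenever $z\in\mathcal C_\kappa$, $z_d\ge M_1$ and $|x-z|\le1$, the point $x$ is interior to $\mathcal C_{2\kappa}$ and $x_d\ge z_d/2$. Apply Girsanov's theorem in a fixed tube around a straight path. It shows that $x(1)\in\mathcal C_\kappa$ and $x_d(1)\ge M_1$ with probability bounded below uniformly in small $D$. Independently, with a fixed positive probability, $\sqrt2\,|B(t)-B(1)|\le1$ throughout $[1,2]$.

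On these events $z=x-\sqrt2\,(B-B(1))$ has velocity $F_D(x)$. Until escape it therefore stays in $\mathcal C_\kappa$ and obeys $\dot z_d\ge z_d^2/4$. This inequality forces blow-up within time $4/M_1<1$. So escape occurs by rescaled time 2, which is Eq. (5).

*Mismatched neurons.* In the variables of Eq. (S2) the noise intensity is $\tilde D=D\varepsilon^{-3/2}$. Take $\bar x$ and the norm from the proof of Lemma 1, and put $Y=k\|x-\bar x\|^2/\tilde D$ for a constant $k>0$. On the ball $\|x-\bar x\|\le\rho_0/2$, the generator applied to $e^Y$ is at most
$$e^Y\big[(-2c_0+C_1k)Y+C_1k\big],$$
with $C_1$ independent of $w$, $\varepsilon$ and $D$. For $k=c_0/C_1$ this is bounded above by a constant $C$.

By Dynkin's formula, the probability of leaving the ball by rescaled time $\tilde t$ is at most $(1+C\tilde t)\exp(-k\rho_0^2/4\tilde D)$. For small $\varepsilon$ the ball lies inside $|\phi|<\rho$, and Eq. (6) follows. ∎

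## VII. Spiking neurons

We prove Corollary 4. Write $V_i=-\sqrt{I_i}\cot(\sqrt{I_i}\,\psi_i)$. Then $\dot\psi_i=1$ between pulses, and the neuron fires at $\psi_i=0$ modulo $T_i=\pi/\sqrt{I_i}$. Near zero, a pulse of weight $g$ acts by a smooth increasing map
$$\psi\mapsto\psi+g\psi^2+O(\psi^3).$$
These maps fix zero. For a given neuron they commute, because they are translations of $V_i$.

Near synchrony the neurons fire in separate volleys, each neuron once per volley. During a volley, measure $\psi_i$ from the spike of neuron $i$ in that volley, and put $\Theta_i=\psi_i-t$. The next neuron to fire is one with the largest $\Theta_j$ among those that have not yet fired. Its spike acts by the smooth map
$$\Theta_i\mapsto\Theta_i+g_{ij}(\Theta_i-\Theta_j)^2+O(|\Theta_i-\Theta_j|^3).$$
Passing to the next volley subtracts $T_i$ from $\Theta_i$.

Put $\phi_i=\Theta_i-\Theta_a$ and $T_a-T_i=\varepsilon w_i$, with $|w|=1$. Then $\varepsilon$ is comparable to $\max_{i,j}|I_i-I_j|$, and the return map is
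$$\phi\mapsto\phi+\varepsilon w+Q(\phi)+\mathcal R(\phi).\tag{S12}$$
For each fixed firing order, the remainder is a smooth function near zero, of size $O(|\phi|^3)$ and with derivative $O(|\phi|^2)$. These bounds are uniform for currents near $I$.

Neurons that fire simultaneously do not affect each other, and their pulses commute. So the formulas for different firing orders agree wherever both apply. Each applies on a closed set, and hence $\mathcal R$ is continuous. On a convex set, a continuous selection from finitely many $L$-Lipschitz maps is $L$-Lipschitz [13]. Thus $\mathcal R$ has Lipschitz constant $O(\delta^2)$ on $|\phi|\le\delta$.

With $\phi=\sqrt\varepsilon\,x$, the map (S12) becomes $x\mapsto x+\sqrt\varepsilon\,(w+Q(x))$ plus a remainder whose size and Lipschitz constant are $O(\varepsilon)$ on bounded sets. On the ball in (S1), it contracts by a factor at most $1-c_0\sqrt\varepsilon$ for small $\varepsilon$, and it moves the centre by $O(\varepsilon)$. It therefore maps the ball into itself and has an exponentially attracting fixed point there, uniformly in $w$. This is the required periodic pattern.

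For identical neurons $\varepsilon=0$, and the increment $Q+\mathcal R$ satisfies (S11) in place of $\Gamma$ for small $\rho$. Iterates starting in $\mathcal C_\kappa\setminus\{0\}$ stay in the cone, and $\phi_d$ grows by at least $\phi_d^2$ per volley until $|\phi|>\rho$. So synchronous firing is unstable. ∎
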